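# Stable and Semistable Distributions, Normed Sketches, and One-Sided Dimensionality Reduction in $\ell_1$

Claude

*Autonomous unpublished manuscript*

A random mapping of $\ell_1^n$ into a normed space is a *one-sided embedding* with distortion $D$ if each fixed distance shrinks with probability at most $\delta$, and grows by a factor of at most $D$ with probability at least $p$. Let $L=\ln(1/\delta)\ge1$. Indyk's Cauchy projections achieve distortion $1+\epsilon$ in dimension $L^{O(1/\epsilon)}$. We determine when this exponent is necessary. All results concern target dimensions that do not depend on $n$.

—For *linear* mappings, Cauchy projections are optimal, whatever the target norm. For fixed $\epsilon$ and $p$, the required dimension is $L^{1+1/\epsilon\pm o(1)}$ as $\delta\to0$.

—For *nonlinear* mappings, the exponent need not depend on $\epsilon$. We give a data-oblivious embedding into $\ell_1^k$ with $k\le(CL/\epsilon^7)^{1+1/(1-p)}$. At the success probability of Indyk's theorem, this is $\epsilon^{-O(1)}L^{2+2\epsilon}$.

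—The new exponent is sharp as $\epsilon\to0$, for each fixed $p$, among all mappings into $\ell_1$. Moreover, every fixed distortion below 2 requires dimension $L^{2-o(1)}$ in $\ell_1$, for every fixed $p>0$.

—For nonlinear mappings into a norm of our choice, and fixed $\epsilon$ and $p$, dimension $O(L\log 2L)$ suffices. This is optimal up to the logarithm.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: sketching, dimensionality reduction, Lévy processes, lower bounds

## 1. INTRODUCTION

A symmetric distribution is 1-stable if the average of any number of independent samples is distributed like a single sample. *Semistable* distributions [Sato 1999] have this self-similarity only along a geometric sequence of sample sizes. Both kinds are sums of Poisson jumps. A stable variable has jumps of every size, whereas the jump sizes of a semistable variable can be spaced far apart. We show that this difference governs one-sided dimensionality reduction in $\ell_1$.

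Indyk [2006] showed that the median of the absolute values of $O(L/\epsilon^2)$ Cauchy projections estimates an $\ell_1$ distance within $1\pm\epsilon$, with failure probability $\delta=e^{-L}$. He also pointed out that the median is not a norm, so algorithms for normed spaces cannot be run on these sketches. An analog of the lemma of Johnson and Lindenstrauss [1984] inside $\ell_1$ is impossible [Brinkman and Charikar 2005], and so is a linear analog with any target norm [Lee et al. 2005]. Indyk therefore proved a one-sided theorem. It has target $\ell_1^k$, distortion $1+O(\epsilon)$, success probability slightly below $\epsilon$, and $k$ about $L^{1/\epsilon}$.

Later work gave linear one-sided sketches with constant distortion [Verbin and Zhang 2012; Clarkson and Woodruff 2015; Munteanu et al. 2023]. For distortion $1+\epsilon$, the exponential dependence on $1/\epsilon$ has remained, for example in [Emiris et al. 2019; Li et al. 2021]. In contrast, polynomial dimension is available for $\ell_r$ with fixed $1<r<2$ (see [Feng and Woodruff 2026]). We ask whether the cost in $\ell_1$ comes from the use of a norm, from the particular norm, or from linearity. For fixed $\epsilon$ and $p$, the best exponents of $L$ are as follows.

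| Mapping | Target | Best exponent |
|---|---|---|
| linear | $\ell_1$, or any norm | $1+1/\epsilon$ |
| arbitrary | $\ell_1$ | between $2$ and $1+\frac1{1-p}$ for $\epsilon<1$; tends to $1+\frac1{1-p}$ as $\epsilon\to0$ |
| arbitrary | any norm | $1$ |

**Linear sketches.** Theorem 1 shows that no choice of random matrix and norm improves the Cauchy exponent. In particular, distortion $1+\epsilon$ requires dimension $(c\epsilon^2L)^{1/(2\epsilon)}$, where $c$ depends only on $p$. So once $L\gg\epsilon^{-2}$, every norm is exponentially more costly than the median. Earlier lower bounds for linear mappings [Lee et al. 2005; Wang and Woodruff 2019] require many vectors to avoid expansion simultaneously, and do not cover this setting. Our proof uses a test vector with entries of many magnitudes, together with an exchangeability argument for the functional that norms its image.

**Nonlinear embeddings.** We replace each product $x_iC_i$ of a coordinate and a Cauchy vector by the value $Z_i(x_i)$ of a semistable process. The distribution of the difference of two images still depends only on the distance between the points. However, one jump size now usually accounts for almost all of that distance. For $p=1/2$ this gives an embedding into $\ell_1$ of dimension $\epsilon^{-O(1)}L^3$ (Theorem 2). To our knowledge it is the first bound polynomial in both $L$ and $1/\epsilon$. Distributing the jump sizes over several blocks gives nearly linear dimension in another norm (Theorem 3).

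Several ingredients have precedents. Nonlinear reductions for a bounded range of distances appear in [Kushilevitz et al. 2000; Bartal and Gottlieb 2016]. Feigenbaum et al. [1999] sum random variables along a unary encoding, and Pettie and Wang [2025] connect Lévy processes with sketching. Li et al. [2021] use a randomly shifted geometric sequence of scales in a linear embedding. Reusing coordinates for distant scales goes back to Assouad [1983].

**Lower bounds for arbitrary mappings.** For each integer $m\ge1$, our construction reaches any distortion above $m$ with exponent $1+1/(m-p)$. Theorem 5 shows that this is optimal in $\ell_1$ as the distortion decreases to $m$. Theorem 4 shows that every distortion below $m+1$ requires exponent $1+1/m$. Hence, for non-integer $D$, the best exponent tends to the step function $1+1/\lfloor D\rfloor$ as $p\to0$. Both lower bounds hold on the Hamming cube and assume no regularity of the mapping.

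## 2. PRELIMINARIES

**One-sided embeddings.** Let $D\ge1$, $0<p<1$ and $0<\delta\le1/e$. A random mapping $F$ from a subset of $\ell_1^n$ into a normed space is a *$(D,p,\delta)$-embedding* if, for every pair $x,y$,
$$\Pr\big[\|F(x)-F(y)\|<\|x-y\|_1\big]\le\delta,\qquad \Pr\big[\|F(x)-F(y)\|\le D\|x-y\|_1\big]\ge p .$$
We always write $L=\ln(1/\delta)$.

**Random sums.** If $V$ is a symmetric integrable random vector and $w$ is fixed, then convexity gives
$$E\|w+V\|\ge\max(\|w\|,E\|V\|).\tag{1}$$
We often use that splitting a Poisson process, by location or by independent marks, produces independent Poisson processes.

FACT 1. *Let $V$ be the sum of the points of a Poisson process with finite symmetric intensity $\lambda$ on a $k$-dimensional normed space. Then for every fixed $w$,*
$$\operatorname{Var}\|w+V\|\le\int\|v\|^2d\lambda,\qquad (E\|V\|)^2\le k\int\|v\|^2d\lambda .$$

The first bound is the Poisson Poincaré inequality [Last and Penrose 2017]. The second holds because the norm is within a factor $\sqrt k$ of a Euclidean norm [John 1948].

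FACT 2 [KLEITMAN 1970]. *If $N$ vectors in a normed space all have norm greater than $r$, then their sum with independent random signs lies in any given ball of radius $r$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.*

**Relative entropy.** The data processing inequality implies the following.

FACT 3. *If $\mu$ has relative entropy at most $H$ with respect to $\mu_0$, then every event $\mathcal A$ satisfies $\mu(\mathcal A)\ln(1/\mu_0(\mathcal A))\le H+\ln2$.*

## 3. LINEAR SKETCHES WITH A NORM AS THE ESTIMATOR

THEOREM 1. *For every $p\in(0,1)$ and $D_0>1$ there is $c>0$ with the following property. Let $1\le D\le D_0$ and $0<\alpha<1$. If for every $n$ there is a linear $(D,p,\delta)$-embedding of $\ell_1^n$ into some $k$-dimensional normed space, then*
$$k\ge(c\alpha^2L)^{1+1/(D-1+\alpha)}.$$

We prove the theorem in three steps. Constants depend only on $p$ and $D_0$. By choosing $c$ small, we may assume that $\alpha^2L$ exceeds a large constant. Put $\beta=\alpha/(10D_0)$.

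**The test vector.** Let $\mathcal T=\{1,2,4,\dots,2^{U-1}\}$. For each $t\in\mathcal T$, draw a Poisson$(t)$ number of independent uniform elements of $\{\pm e_1,\dots,\pm e_n\}$, and give each the weight $1/(Ut)$. Let $y$ be their weighted sum, and let $y_0$ be the part with $t\ge k$.

In both cases the total weight has mean tending to 1 as $U\to\infty$, and variance at most $2/U^2$. Take $U$ large, and then $n$ so large that repeated indices are sufficiently unlikely. Then $\|y\|_1\le1+\beta/D$ with probability at least $1-p/10$, and $\|y_0\|_1\ge1-\beta$ with probability at least $1-\delta$. By Markov's inequality we can fix a realization $A$ of the embedding for which $Y=Ay$ and $Y_0=Ay_0$ satisfy
$$\Pr[\|Y\|\le D+\beta]\ge p/2,\qquad\Pr[\|Y_0\|<1-\beta]\le e^{-L/2}.\tag{2}$$
Let $\nu$ be the distribution of a random column of $A$ with a random sign. Then
$$Y=\sum_{t\in\mathcal T}\sum_{v\in\Pi_t}\frac v{Ut},$$
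where the $\Pi_t$ are independent Poisson processes with intensities $t\nu$. We call the vectors $v/(Ut)$ *summands*.

CLAIM 1. *There is a constant $C_1\ge1$ such that, for $0<z\le1$, the expected number of summands of norm at least $z$ is at most $C_1/z$. The expected sum of the squared norms of the other summands is at most $C_1z$.*

PROOF. The number $N$ of summands of norm greater than $2D$ is Poisson. By Fact 2 and (2), $E\min(1,N^{-1/2})\ge p/2$, so $EN=O(1)$. On the other hand,
$$EN=E_{v\sim\nu}\sum_{t\in\mathcal T,\ t<\|v\|/(2DU)}t .$$
If $\|v\|>2DU$, the inner sum is at least $\min(\|v\|/(4DU),2^{U-1})$. Hence $E\min(\|v\|/U,2^U)=O(1)$. The expected number of summands of norm at least $z$ is therefore at most $E\min(2\|v\|/(zU),2^U)=O(1/z)$. Integrating this bound gives the second statement. □

**Removing the large summands.** For $b=2^i$, $i\in\mathbb Z$, the *piece* $(t,b)$ consists of the points $v\in\Pi_t$ with $b\le\|v\|<2b$. Let $Y_{t,b}$ be its contribution to $Y$. Its summands have norms in $[z,2z)$, where $z=b/(Ut)$ is called the *size* of the piece. Set
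$$z_2=\frac{p\beta^2}{8C_1},\qquad z_1=\frac{4C_1}L,\qquad z_0=\frac{z_2}k,\qquad\ell=\frac{z_2}{8z_1}=\Theta(\alpha^2L).$$
We may assume $\ell>1$. A piece is *fine* if $t\ge k$ and its size lies in $[z_0,z_1]$. Let $G$ be the sum of $Y_{t,b}$ over the fine pieces.

CLAIM 2. $E\|G\|\ge1-3\beta$.

PROOF. By Claim 1, all pieces of size above $z_1$ are empty with probability at least $e^{-L/4}$. This event is independent of the sum $G'$ of the remaining pieces of $Y_0$. So (2) gives $\Pr[\|G'\|<1-\beta]\le e^{-L/4}\le\beta$, and thus $E\|G'\|\ge1-2\beta$. The summands of $G'-G$ have norm below $2z_0$. Fact 1 and Claim 1 give $E\|G'-G\|\le\sqrt{2kC_1z_0}\le\beta$. □

**Putting them back.** Choose a functional $\varphi$ of norm at most 1, depending only on $G$, with $\varphi(G)=\|G\|$. For a fine piece let $c_{t,b}=E\varphi(Y_{t,b})$. These numbers add up to $E\|G\|$. They are nonnegative, since by (1)
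$$c_{t,b}\ge E\|G\|-E\|G-Y_{t,b}\|\ge0 .$$

For each $b$ that has a fine piece, let $t(b)$ maximize $c_{t,b}$. This $b$ has at most $\log_2(z_1/z_0)+1\le\log_2(k/\ell)$ fine pieces. In particular $k>\ell$, and
$$\sum_bc_{t(b),b}\ge\frac{E\|G\|}{\log_2(k/\ell)}.\tag{3}$$
For such a $b$, call $(t,b)$ *coarse* if $t$ is a power of two and $2z_1\le b/(Ut)\le z_2$. Then $1\le t(b)/k\le t\le t(b)/2$. So these values of $t$ lie in $\mathcal T$, and their sum is at most $t(b)$. There are at least $\log_2\ell+1$ of them. Let $G^*$ be the sum of all fine and coarse pieces.

LEMMA 1. $\displaystyle E\|G^*\|\ge\Big(1+\frac{\ln\ell}{\ln(k/\ell)}\Big)E\|G\|$.

PROOF. We construct a copy of $G^*$ from the points that define $G$. For each $b$, move each point of the piece $(t(b),b)$ independently to the coarse piece $(t,b)$ with probability $t/t(b)$. Its weight then becomes $1/(Ut)$. Points that are not moved stay where they are. Finally, restore the intensity of $(t(b),b)$ by adding a fresh independent Poisson process. The resulting pieces are independent and have the correct intensities.

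Apply the original functional $\varphi$ to this copy. The fresh points contribute zero in expectation. The coarse piece $(t,b)$ receives a fraction $t/t(b)$ of the points, with weights multiplied by $t(b)/t$. It therefore contributes exactly $c_{t(b),b}$. The piece $(t(b),b)$ loses at most $c_{t(b),b}$. Thus
$$E\|G^*\|\ge E\|G\|+(\log_2\ell)\sum_bc_{t(b),b},$$
and (3) completes the proof. □

PROOF OF THEOREM 1. Write $Y=G^*+W$, with $W$ independent of $G^*$. The summands of $G^*$ have norm below $2z_2$. Given $W$, the variable $\|Y\|$ has mean at least $E\|G^*\|$ by (1), and variance at most $2C_1z_2=p\beta^2/4$ by Fact 1. Hence
$$\Pr[\|Y\|<E\|G^*\|-\beta]\le p/4 .$$
Comparison with (2) gives $E\|G^*\|\le D+2\beta$. By Claim 2 and Lemma 1,
$$1+\frac{\ln\ell}{\ln(k/\ell)}\le\frac{D+2\beta}{1-3\beta}\le D+\alpha .$$
This rearranges to $k\ge\ell^{1+1/(D-1+\alpha)}$. □

### 3.1 Cauchy projections attain the exponent

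We recall the calculation of [Indyk 2006], in a form that covers all fixed $D>1$ and $p<1$. Fix $\kappa>D/(D-1)$ and let $k=\lceil L^\kappa\rceil$. A Cauchy matrix maps a unit vector of $\ell_1^n$ to independent Cauchy variables $\xi_1,\dots,\xi_k$.

For $B=k/L$, the variable $\min(|\xi_j|,B)$ has mean at least $\frac2\pi\ln B$ and second moment at most $4B/\pi$. A sum of independent nonnegative variables $X_j$ falls $u$ below its mean with probability at most $\exp(-u^2/(2\sum EX_j^2))$ [Maurer 2003]. Therefore
$$\sum_j|\xi_j|\ge\tfrac2\pi k\ln(k/L)-2k$$
with probability at least $1-\delta$. Truncation at $k\sqrt{\ln k}$ and Chebyshev's inequality show that the same sum is $(\frac2\pi+o(1))k\ln k$ with probability $1-o(1)$. The ratio of the two values tends to $\kappa/(\kappa-1)<D$. Together with Theorem 1, this shows that the best linear dimension is $L^{D/(D-1)\pm o(1)}$.

## 4. DIMENSIONALITY REDUCTION BY SEMISTABLE PROCESSES

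THEOREM 2. *There is an absolute constant $C$ such that, for all $\epsilon,p\in(0,1)$, $\delta\le1/e$ and $n$, there is a $(1+\epsilon,p,\delta)$-embedding of $\ell_1^n$ into $\ell_1^k$ with*
$$k\le(CL/\epsilon^7)^{1+1/(1-p)}.$$
*For an integer $m\ge2$, and $\delta$ small enough in terms of $m,p,\epsilon$, distortion $(1+\epsilon)m$ is achieved with $k\le(CL/\epsilon^7)^{1+1/(m-p)}$.*

Let $\ell_\infty^J(\ell_1^k)$ be the space of $J$ blocks of $k$ coordinates, normed by the largest $\ell_1$ norm of a block.

THEOREM 3. *For all $\epsilon,p\in(0,1)$, $\delta\le1/e$ and $n$, there is a $(1+\epsilon,p,\delta)$-embedding of $\ell_1^n$ into a space $\ell_\infty^J(\ell_1^k)$ of dimension*
$$Jk\le(C/\epsilon)^{3+2/(1-p)}L\ln(2L).$$

**The mapping.** Both theorems use one construction, with parameters $R>1$ and $J\ge1$. Put
$$\alpha=\epsilon/8,\qquad Q=8L/\alpha^2,\qquad k=\lceil QR/\alpha\rceil,\qquad H=k/\alpha^2 .$$
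Choose $\theta$ uniformly in $[0,1)$ and let $s_j=R^{\theta+j}$ for $j\in\mathbb Z$.

Given $\theta$, define a process $(Z(t))_{t\in\mathbb R}$ with $Z(0)=0$. Jumps of *level* $j$ arrive at Poisson rate $1/s_j$. Each adds $\pm s_j$, with a fair sign, to a uniformly chosen coordinate of block $j\bmod J$. Since $\sum_j\min(s_j,1/s_j)<\infty$, this defines a symmetric Lévy process [Sato 1999]. For $J=1$ it is semistable: $Z(Rt)$ is distributed as $RZ(t)$.

Take independent copies $Z_1,\dots,Z_n$, all with the same $\theta$, and set
$$F(x)=\frac1{1-3\alpha}\sum_{i=1}^nZ_i(x_i).$$
Let $d=\|x-y\|_1>0$. The increments are independent, stationary and symmetric, so $(1-3\alpha)(F(x)-F(y))$ is distributed as $Z(d)$. Write $Z(d)=\sum_jV_j$, where $V_j$ is the sum of the $P_j$ jumps of level $j$. Given $\theta$, the count $P_j$ is Poisson with mean $N_j=d/s_j$.

LEMMA 2. $\Pr[\|Z(d)\|<(1-3\alpha)d]\le\delta$.

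PROOF. Fix $\theta$, and take the level $j$ with $Q\le N_j<QR$. Let $r=\lceil(1-\alpha)N_j\rceil$. The Chernoff bound gives $\Pr[P_j<r]\le e^{-\alpha^2Q/2}$.

Condition on a value $P_j\ge r$, and on all jumps except the first $r$ of level $j$. Their block then equals $w+V$, where $w$ is fixed and $V$ is a sum of $r$ independent jumps. Each of these is alone in its coordinate with probability at least $1-(r-1)/k\ge1-\alpha$. By (1), $E\|w+V\|_1\ge(1-\alpha)rs_j$.

Changing one jump changes the norm by at most $2s_j$. By the bounded differences inequality [McDiarmid 1989],
$$\|w+V\|_1\ge(1-2\alpha)rs_j\ge(1-3\alpha)d$$
except with probability $e^{-\alpha^2r/2}$. The two error probabilities total at most $e^{-4L}+e^{-2L}\le\delta$. □

Call level $j$ *active* if $1\le N_j\le H$.

LEMMA 3. *Except with probability $\log_R(e^4/\alpha^2)$, all of the following hold:*

—*levels with $N_j<1$ have no jumps;*

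—*each active level has $\|V_j\|_1\le(1+\alpha)d$;*

—$\sum_{j:N_j>H}\|V_j\|_1\le\alpha d$.

PROOF. The random shift $\theta$ gives, for every measurable $g\ge0$,
$$E\sum_jg(N_j)=\frac1{\ln R}\int_0^\infty g(N)\frac{dN}N.\tag{4}$$
Condition on $\theta$. A level with $N_j<1$ has a jump with probability at most $N_j$. An active level has $P_j>(1+\alpha)N_j$ with probability at most $\min(1,1/(\alpha^2N_j))$, by Chebyshev's inequality. For the remaining levels,
$$E\|V_j\|_1\le\sqrt{k\,E\|V_j\|_2^2}=s_j\sqrt{kN_j}=\alpha d\sqrt{H/N_j}.$$
So the third statement fails with probability at most $\sum_{N_j>H}\sqrt{H/N_j}$. In (4), the three bounds give integrals of at most $1$, $1+\ln(1/\alpha^2)$ and $2$. □

Suppose the conclusions of Lemma 3 hold and each block has at most $m$ active levels. Then $F$ stretches the distance by at most $m(1+2\alpha)/(1-3\alpha)\le m(1+\epsilon)$.

PROOF OF THEOREM 2. Take $J=1$ and $R=(2e^4Q/\alpha^5)^{1/(m-p)}$, where $m\ge1$. More than $m$ levels are active with probability at most $(\log_RH-m)_+$. The probability of excessive stretch is thus at most
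$$(\log_RH-m)_++\log_R(e^4/\alpha^2).$$
We have $R\le H\le2QR/\alpha^3$. If $\log_RH\ge m$, which always holds for $m=1$, this sum is at most $1-m+\log_R(2e^4Q/\alpha^5)=1-p$. Otherwise it equals $\log_R(e^4/\alpha^2)$, which tends to zero with $\delta$. Lemma 2 bounds the probability of contraction, and $k$ is as claimed. □

PROOF OF THEOREM 3. Take $R=(e^4/\alpha^2)^{1/(1-p)}$ and $J=\lfloor\log_RH\rfloor+1=O(\ln2L)$. Since $R^J>H$, no block has two active levels. Now apply Lemmas 2 and 3. □

Theorem 3 is nearly optimal in $L$. A ball of radius $D$ in a $k$-dimensional normed space can be split into at most $(1+4D)^k$ sets of diameter at most 1. Apply this to the ball around $F(0)$, which in expectation contains at least $pn$ of the points $F(e_i)$. Two distinct basis vectors mapped into the same set form a contracted pair. By Cauchy–Schwarz, $\delta\ge p^2(1+4D)^{-k}-1/n$. Letting $n\to\infty$ gives $k=\Omega(L)$ for fixed $D$ and $p$.

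## 5. LOWER BOUNDS FOR ARBITRARY MAPPINGS INTO $\ell_1$

THEOREM 4. *Fix an integer $m\ge1$, $D<m+1$, $p\in(0,1)$ and $\kappa<1+1/m$. If $\delta$ is small enough and $n$ is large enough in terms of $\delta$, then there is no $(D,p,\delta)$-embedding of $\{0,1\}^n$ into $\ell_1^k$ with $k\le L^\kappa$.*

THEOREM 5. *Fix an integer $m\ge1$, $p\in(0,1)$ and $\kappa<1+1/(m-p)$. There is $\epsilon>0$, depending only on $m,p,\kappa$, such that the same conclusion holds for $D=m+\epsilon$.*

Throughout this section $D$ and $\kappa\ge1$ are fixed, and $F$ is a supposed embedding with $k\le L^\kappa$. Asymptotic notation refers to $L\to\infty$, and $\Lambda=\ln^2L$. All walks below make $L^{O(1)}$ coordinate flips. We take $n$ so large that this many uniform flips repeat a coordinate with probability at most $\delta$.

### 5.1 Conditioned walks

A *state* is a pair $\omega=(F,x)$, with $x$ uniform in $\{0,1\}^n$ and independent of $F$. An *$h$-step* keeps $F$ and flips $h$ independent uniform coordinates of $x$, arriving at $y$. Its *increment* is $\Delta=F(y)-F(x)$. For $v\in\mathbb R^k$ write
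$$|v|_s=\sum_j\min(|v_j|,s).$$
Thus $|v|_S-|v|_s$ is the part of $\|v\|_1$ that lies between heights $s$ and $S$.

Let $\mathcal E$ be a set of $h$-steps that is closed under reversal and has probability $\rho>0$. Let $g(\omega)$ be the probability that an $h$-step from $\omega$ lies in $\mathcal E$. The *$\mathcal E$-walk* starts from the density $g/\rho$ on states, and takes steps conditioned to lie in $\mathcal E$. It is stationary and reversible. Each of its steps is distributed as an $h$-step conditioned on $\mathcal E$. Under its stationary distribution, Jensen's inequality gives
$$E\ln(1/g)\le\ln E(1/g)\le\ln(1/\rho).\tag{5}$$
This walk is familiar from entropy proofs of the inequality of Blakley and Roy [1965].

The next lemma is the forward–backward martingale argument [Lyons and Zheng 1988; Naor et al. 2006] for Markov type [Ball 1992].

LEMMA 4. *Let $X_0,\dots,X_r$ be a finite stationary reversible chain. Let $f$ take values in a Hilbert space and satisfy $f(x,y)=-f(y,x)$. Then*
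$$E\Big\|\sum_{i=1}^rf(X_{i-1},X_i)\Big\|^2\le4r\,E\|f(X_0,X_1)\|^2 .$$

PROOF. Put $b(x)=E[f(X_0,X_1)\mid X_0=x]$ and $\sigma^2=E\|f(X_0,X_1)\|^2$. Consider
$$M=\sum_i\big(f(X_{i-1},X_i)-b(X_{i-1})\big),\qquad M'=\sum_i\big(f(X_i,X_{i-1})-b(X_i)\big).$$
These are sums of martingale differences, in forward and backward time respectively. Each has $L_2$ norm at most $\sigma\sqrt r$. Twice the sum in the lemma equals $M-M'+b(X_0)-b(X_r)$. So that sum has $L_2$ norm at most $(\sqrt r+1)\sigma$. □

### 5.2 Comparing two distances

The main lemma treats three parts of an increment differently. The highest part has a short description, so it can be made to cancel between two walks. The middle part is controlled by short steps, and the lowest part by long steps.

LEMMA 5. *For all $\gamma,\zeta\in(0,1)$ there is $a=a(\gamma,\zeta)\in(0,\gamma)$ such that the following holds for large $L$. Let $h$ be a positive even integer and $T$ an integer with $\Lambda h\le T\le hL/\Lambda$. Let $0<s\le S$ and $S\ge T\Lambda/L$. Let $\mathcal Z$ be the set of states $\omega$ for which both of the following hold:*

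(i) *with probability at least $\zeta$, an $h$-step from $\omega$ has $\|\Delta\|_1\le Dh$ and $|\Delta|_S-|\Delta|_s\le(1-\gamma)h$;*

(ii) *with probability at least $\zeta$, a $T$-step from $\omega$ has $|\Delta|_{\Lambda s}\le aT$.*

*Then $\Pr[\mathcal Z]<\zeta$.*

PROOF. Set
$$c_0=\zeta^4/10^5,\qquad q=\zeta^2/72,\qquad a=\frac{\gamma c_0}{2\ln(1/q)},\qquad r=\lceil c_0T/h\rceil .$$
For large $L$ we have $c_0T\le rh\le2c_0T$.

Suppose $\Pr[\mathcal Z]\ge\zeta$. Let $\mathcal E$ consist of the $h$-steps that satisfy the inequalities in (i) and have at least one endpoint in $\mathcal Z$. Then $\rho\ge\zeta^2$, and the stationary distribution of the $\mathcal E$-walk gives $\mathcal Z$ probability at least $1/2$. Let $X_0,\dots,X_r$ be the points of this walk.

*Decomposition.* Let $[v]_s$ denote $v$ with every coordinate clipped to $[-s,s]$. Split each increment as
$$\Delta=[\Delta]_s+([\Delta]_S-[\Delta]_s)+(\Delta-[\Delta]_S).$$
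Summing over the steps gives $F(X_r)-F(X_0)=V_1+V_2+V_3$. On $\mathcal E$ we have $\|[\Delta]_s\|_2^2\le sDh$. Lemma 4, applied for each $F$, and the definition of $\mathcal E$ give
$$E\|V_1\|_2^2\le4Dsrh,\qquad\|V_2\|_1\le(1-\gamma)rh.\tag{6}$$

The vector $V_3$ has $\ell_1$ norm at most $Drh$, and at most $Drh/S\le DL/\Lambda$ nonzero coordinates. The set of such vectors can be divided into at most
$$\big(k(1+8D/\gamma)\big)^{DL/\Lambda}=e^{o(L)}$$
cells of $\ell_1$ diameter at most $\gamma rh/2$. Call the cell containing $V_3$ the *label* of the walk.

Given the initial state and the label, draw a conditionally independent copy $X'_0,\dots,X'_r$ of the walk, with parts $V_1',V_2',V_3'$. Put $\Delta^*=F(X_r)-F(X'_r)$.

*Entropy.* Compare this pair of walks with two independent unconditioned walks from a common random state. On its support, the density of the former with respect to the latter is
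$$\frac{g(X_0)}\rho\cdot\prod_{i=0}^{r-1}\frac1{g(X_i)g(X'_i)}\cdot\frac1{\Pr[\text{label}\mid F,X_0]}.$$
By (5), the relative entropy is at most $2r\ln(1/\rho)+o(L)=o(L)$.

The endpoints of the unconditioned walks are independent of $F$. They are at distance $2rh$ except with probability $\delta$. So for those walks, the event $\|\Delta^*\|_1<2rh$ has probability at most $2\delta$. By Fact 3, our pair of walks satisfies
$$\Pr[\|\Delta^*\|_1<2rh]=o(1).\tag{7}$$

*The lowest part.* The number $\min(|b-b'|,t)$ is half the squared $L_2$ distance between the indicators of $[b,b+t]$ and $[b',b'+t]$. The Gaussian kernel is positive definite. Hence, for each $F$, there are unit vectors $\phi(x)$ in a Hilbert space with
$$\langle\phi(x),\phi(y)\rangle=\exp\big(-|F(x)-F(y)|_{\Lambda s}/(aT)\big).$$
Let $P$ be the transition operator of one flip, and let $u=P^T\phi$. Then $\|u(x)\|\le1$ and $\langle\phi(x),u(x)\rangle\ge0$. On $\mathcal Z$, condition (ii) gives $\langle\phi(x),u(x)\rangle\ge\zeta/e$.

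Since $h$ is even, the spectrum of $P^h$ lies in $[0,1]$. For an unconditioned $h$-step this gives
$$E\|u(x)-u(y)\|^2=2\langle\phi,P^{2T}(I-P^h)\phi\rangle\le2\max_{0\le z\le1}z^{2T/h}(1-z)\le h/T .$$
Conditioning on $\mathcal E$ increases this by a factor of at most $\zeta^{-2}$. By Lemma 4,
$$E\|u(X_r)-u(X_0)\|^2\le\frac{4rh}{T\zeta^2}\le(\zeta/100)^2 .$$
It follows that $E\langle\phi(X_r),u(X_0)\rangle\ge\zeta/(2e)-\zeta/100\ge\zeta/6$. By conditional independence and Cauchy–Schwarz,
$$E\langle\phi(X_r),\phi(X'_r)\rangle=E\big\|E[\phi(X_r)\mid F,X_0,\text{label}]\big\|^2\ge\zeta^2/36=2q .$$
This inner product is at most 1, so it is at least $q$ with probability at least $q$. In that event,
$$|\Delta^*|_{\Lambda s}\le aT\ln(1/q)\le\gamma rh/2.\tag{8}$$

*Conclusion.* The function $\|v\|_1-|v|_t=\sum_j(|v_j|-t)_+$ is 1-Lipschitz in $\ell_1$ and is at most $\|v\|_2^2/t$. Therefore
$$\|\Delta^*\|_1\le|\Delta^*|_{\Lambda s}+\frac{\|V_1-V_1'\|_2^2}{\Lambda s}+\|V_2-V_2'\|_1+\|V_3-V_3'\|_1 .$$
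By (6), the second term has mean at most $16Drh/\Lambda$. It is thus at most $\gamma rh/2$ with probability $1-o(1)$. The third term is at most $2(1-\gamma)rh$, and the fourth is at most $\gamma rh/2$. Together with (8), we get $\|\Delta^*\|_1<2rh$ with probability at least $q-o(1)$. This contradicts (7). □

LEMMA 6. *Fix $w>\kappa-1$ and $\gamma\in(0,1)$. Let $h$ be even and $h\Lambda^3/L\le S\le h$. The probability that an $h$-step satisfies both*
$$\|\Delta\|_1\le Dh\quad\text{and}\quad|\Delta|_S-|\Delta|_{SL^{-w}}\le(1-\gamma)h$$
*is $o(1)$.*

PROOF. Fix $\zeta\in(0,1)$ and apply Lemma 5 with $T=\lfloor SL/\Lambda\rfloor$ and $s=SL^{-w}$. Every vector satisfies $|\Delta|_{\Lambda s}\le k\Lambda s=o(T)$, so (ii) holds at every state. Hence (i) holds on a set of states of probability less than $\zeta$. The probability in the lemma is then at most $2\zeta$, and $\zeta$ was arbitrary. □

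PROOF OF THEOREM 4. Choose $\kappa-1<w<1/m$, and choose $\gamma>0$ with $(m+1)(1-\gamma)>D$. Apply Lemma 6 with $h=2$ and $S=hL^{-iw}$ for $i=0,\dots,m$. With probability at least $p-o(1)$, the increment has norm at most $Dh$, and yet has more than $(1-\gamma)h$ in each of $m+1$ disjoint ranges of heights. This is impossible. □

### 5.3 The dependence on the success probability

In Section 4, the distances at which the mapping succeeds form intervals on a logarithmic scale, separated by gaps. We now show that every mapping has such gaps.

PROOF OF THEOREM 5. Increasing $\kappa$ if necessary, choose $w$ with $1/m<\kappa-1<w<1/(m-p)$. Put
$$\sigma=1-(m-1)w\in(0,1],\qquad\tau=mw-1>0 .$$
Then $\sigma+\tau=w$ and $\tau/w<p$. Choose a small $\eta\in(0,\sigma/2)$, then a large integer $I$, then a small $\zeta>0$, so that
$$p':=\frac{\tau+2\eta}w\Big(1+\frac1{\eta I}\Big)<p-(I^4+2)\zeta.\tag{9}$$
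Let $a_0=1/2$ and $a_{t+1}=a(a_t/2,\zeta)$. Finally, choose $\epsilon>0$ with $(m+1)\epsilon<a_I/2$.

Call an $h$-step *regular* if $\|\Delta\|_1\le(m+\epsilon)h$, and if $|\Delta|_S-|\Delta|_{SL^{-w}}>(1-\epsilon)h$ for each
$$S\in\{h,\ hL^{-w},\ \dots,\ hL^{-(m-1)w},\ h\Lambda^3/L\}.$$
By Lemma 6, for even $h$ this happens with probability at least $p-o(1)$. A regular step satisfies
$$|\Delta|_{h\Lambda^3/L}\ge h/2,\qquad|\Delta|_{hL^{\sigma-1}}\le(1+m\epsilon)h,\qquad|\Delta|_{hL^{-mw}}\le(m+1)\epsilon h.\tag{10}$$
The last two bounds come from subtracting $m-1$ and $m$ ranges, respectively, from the total norm.

Let $h_i=(2\lceil L^\eta\rceil)^i$ for $1\le i\le I$. Call $i$ *good* for $\omega$ if an $h_i$-step from $\omega$ is regular with probability at least $2\zeta$. The expected fraction of good indices is at least $p-2\zeta-o(1)$.

Put $s_{i,t}=h_i\Lambda^{3+t}/L$. For all indices $i\le i'<i''\le i'+\sigma/\eta-1$ and all $0\le t<I$, apply Lemma 5 with
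$$h=h_{i'},\quad T=h_{i''},\quad s=s_{i,t},\quad S=hL^{\sigma-1},\quad\gamma=a_t/2 .$$
Its hypotheses hold for large $L$, because $L^\eta\le T/h=O(L^{\sigma-\eta})$ and $\Lambda=L^{o(1)}$. The resulting sets $\mathcal Z$ have total probability at most $I^4\zeta$. Fix a state $\omega$ outside all of them.

CLAIM 3. *If $i_0<\dots<i_J$ are good for $\omega$ and consecutive ones differ by at most $\sigma/\eta-1$, then $i_J-i_0\le\tau/\eta+1$.*

PROOF. We show by induction on $t$ that, with probability at least $\zeta$, an $h_{i_t}$-step from $\omega$ is regular and has
$$|\Delta|_{s_{i_0,t}}\ge a_th_{i_t}.$$
For $t=0$ this is the first bound in (10). Suppose it holds for $t$. By the second bound in (10), these steps have
$$|\Delta|_S-|\Delta|_s\le(1+m\epsilon-a_t)h\le(1-a_t/2)h,$$
where $h=h_{i_t}$, $s=s_{i_0,t}$ and $S=hL^{\sigma-1}$. So (i) holds at $\omega$, and therefore (ii) fails for $T=h_{i_{t+1}}$. As $i_{t+1}$ is good, the statement follows for $t+1$.

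At $t=J$, compare with the third bound in (10). Since $a_J>(m+1)\epsilon$, we must have $s_{i_0,J}>h_{i_J}L^{-mw}$. Thus $L^{\eta(i_J-i_0)}<\Lambda^{3+I}L^\tau$, which proves the claim for large $L$. □

Split the good indices into maximal sequences of this kind. Each has at most $\tau/\eta+2$ elements. Consecutive sequences are separated by at least $\sigma/\eta-2$ indices that are not good. So the number $N$ of good indices satisfies
$$N\le(\tau/\eta+2)\Big(1+\frac{I-N}{\sigma/\eta-2}\Big),$$
which gives $N\le p'I$. Averaging over all states, we obtain $p-2\zeta-o(1)\le p'+I^4\zeta$. This contradicts (9). □

## 6. EXTENSIONS, DISCUSSION AND OPEN PROBLEMS

### 6.1 Sums of distances

If only the order of distances matters, as in nearest neighbor search, one can embed the square root of the $\ell_1$ metric into $\ell_2$ and reduce the dimension there. One-sided embeddings preserve the distances themselves, which matters when costs are added.

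Theorem 2 extends to the sum $d$ of any $M$ fixed distances. Let $P_j$ count the jumps of level $j$ over all $M$ pairs, with multiplicity. Its mean is $N_j=d/s_j$, and its variance is at most $MN_j$. By Cauchy–Schwarz, the expected total contribution of level $j$ is at most $d\sqrt{kM/N_j}$. The proof of Lemma 3 then applies with $H=kM/\alpha^2$ and error probability $\log_R(e^4M/\alpha^2)$. Taking $R=(2e^4M^2Q/\alpha^5)^{1/(1-p)}$, the sum grows by at most $1+\epsilon$ with probability at least $p$. Lemma 2 is unchanged.

Consider a minimization problem on $N$ points of $\ell_1$, with a fixed family of feasible solutions, each costing a sum of at most $M$ distances. Take $p=3/4$ and $\delta=1/(4N^2)$. With probability at least $1/2$, an optimal solution for the embedded points is $(1+\epsilon)$-optimal for the original points. The target is $\ell_1^k$ with $k=(M\log N/\epsilon)^{O(1)}$.

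### 6.2 The role of linearity

On $\{0,1\}^n$ our mapping agrees with a linear one, since $Z_i(x_i)=x_iZ_i(1)$ there. So the proof of Theorem 1 has to use test vectors with entries of different magnitudes. Multiplying the columns by such entries fills the gaps between the jump sizes, and those gaps are what Section 4 relies on.

### 6.3 Open problems

For nonlinear mappings into $\ell_1$, we have found the best exponent in two limits: as $D$ decreases to an integer, and as $p\to0$ for non-integer $D$. Its value at a general pair $(D,p)$ remains open. We have not optimized the powers of $1/\epsilon$ in Theorems 2 and 3, and we do not know whether the factor $\ln L$ in Theorem 3 is needed. Finally, Theorem 1 gives a bound exponential in $1/\epsilon$ only when $L$ exceeds a constant multiple of $\epsilon^{-2}$. We do not know whether every target norm requires such a bound when $\delta$ is constant.
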